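# Random Shift Testing at Scattered Sites: Isotropy Suffices, Stationarity Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Random shift tests assess a covariate in spatial regression without a model for the errors. Their theory requires one field to be available at shifted locations, whereas geostatistical data record the response and the covariates only at a common set of scattered sites. We show that, for such data, isotropy decides whether robust testing costs power. For uniformly scattered sites in the plane, we construct a shift test whose asymptotic level holds uniformly over all covariate fields and all stationary isotropic error fields with a bounded fourth moment. No mixing, ergodicity, smoothness or Gaussianity is assumed, and nuisance effects may be fitted nonparametrically. Under increasing-domain alternatives the test loses no local power. With Gaussian errors and a correct working covariance, it comes arbitrarily close to the Neyman–Pearson bound. Without isotropy this is impossible: a test valid for all stationary errors gains no power from the nugget component of the covariate. For spatially independent data, such a test cannot detect any slope of order $o((\log n)^{-1/2})$, while ours detects slopes of order $n^{-1/2}$.

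## 1 Introduction

Tests for a covariate effect in spatial regression usually rest on a fitted covariance model, and they can be badly liberal when that model is wrong. Wi, Kim, Mrkvička, Mateu and Park (2026) proposed an alternative. They remove the nuisance covariates by regression, then compare the association between the residuals and the covariate of interest with its values after random shifts. They prove asymptotic exactness when the residual and covariate fields are stationary and strongly mixing, with compactly supported covariances.

Two gaps separate this theorem from the aim of testing without a dependence model. First, its dependence conditions are no easier to verify than the models they replace. Second, the shifted statistics use covariate values at the points $s_i-v_k$, which are generally not sampled. This is harmless when the covariate is a map. It matters for soil cores, water samples and monitoring stations, where all variables are measured together and nowhere else. No shift carries such a design onto itself, so stationarity gives the observed data no evident symmetry.

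We ask whether these data alone support a test that is valid whatever the spatial dependence and is still fully powerful.

If the errors are stationary and isotropic, the answer is yes. We reconstruct the distribution of the unobservable shifted statistics from the few sites that nearly coincide after a shift. The resulting test holds its asymptotic level with no condition on the range or strength of the dependence (Theorem 1). In the standard increasing-domain model, it is as powerful as if the null distribution of its statistic were known (Theorem 2). With Gaussian errors it can approach the power of an oracle that knows the whole model (Corollary 1). To our knowledge, no earlier test for scattered sites combines these properties.

If the errors are only stationary, the answer is no, for every test (Theorem 3). Two independent fields with fine parallel stripes can imitate a true regression effect at the sampled sites.

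Section 2 gives the model and reviews earlier work. Section 3 describes the test, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the supplementary material.

## 2 Background

### 2.1 Spatial Regression at Scattered Sites

Let $W\subset\mathbb R^2$ be a bounded open set of area one. The sites form a Poisson process of intensity $n$ on $W$. A sample of exactly $n$ uniform sites can be reduced to this case by discarding $o(n)$ of them.

To allow nugget effects, each site $s$ carries two unobserved independent marks $u,u'$, uniform on $[0,1]$. We observe $s$, the covariate of interest $x=x(s,u)$, the nuisance covariates $z=z(s,u)$, and
$$y=\beta x+f(z)+\epsilon(s,u').\tag{1}$$
The fields are jointly measurable and independent of the sites and marks. The covariate fields may be deterministic or random and may depend on each other arbitrarily. They are independent of $\epsilon$. We test $\beta=0$ against $\beta>0$.

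The fields and $f$ may change with $n$ in any way. Fixed fields give infill asymptotics, and fields of the form $\epsilon_0(\lambda_ns,u')$ with $\lambda_n\to\infty$ give the increasing-domain schemes of Lahiri (2003).

### 2.2 Random Shift Monte Carlo Tests

Lotwick and Silverman (1982) introduced toroidal shifts, and Mrkvička et al. (2021) developed the variance correction used by Wi et al. The 2021 paper assumes that the shifted field is known everywhere and suggests kriging when it is not.

For regularly sampled time series, Harris (2020) and Yuan and Shou (2024) bound the level of a shift test under stationarity alone, up to a factor of two. Liang et al. (2025) give related bounds. These arguments also need every shifted statistic to be observable.

### 2.3 Other Approaches and Known Limits

The modified $t$-tests of Clifford, Richardson and Hémon (1989) and Dutilleul (1993) apply at scattered sites, as do the standard errors of Conley (1999). They rely on estimating a variance under weak dependence. Müller and Watson (2022) obtain validity under generic weak dependence and over a restricted class of strongly dependent Gaussian models.

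Periodic processes are a known obstacle to robust inference (Preinerstorfer and Pötscher, 2016; Ryabko, 2017). Yao (2026) shows that independence of ergodic sequences cannot be tested consistently against all alternatives. Theorem 3 concerns the simplest alternative, independent pairs. Shift tests detect this alternative at rate $n^{-1/2}$ on a full grid, so the loss comes from the scattered design.

## 3 Methods

Fix a constant $M\ge1$ and an integer $L\geq1$. Choose integers $K=K_n\ge3$ with
$$K\to\infty,\qquad K=o(\log\log n),$$
and put $\tau=K^{1/5}$.

Let $W_j=\{s:\operatorname{dist}(s,W^c)>j/K\}$. Let $\Omega$ be the union of the squares of the grid $n^{-1/2}\mathbb Z^2$ that lie in $W_3$. Its area tends to one. The squares of the grid $Ln^{-1/2}\mathbb Z^2$ are called *blocks*. All auxiliary randomizations below are made independently.

### 3.1 Test Statistics

Sites outside $W_1$ are *training* sites. Each site in $W_1$ is labelled *training*, *reference* or *main*, with probabilities $1/K$, $1/K$ and $1-2/K$.

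From the training sample we compute a fit $\hat f$, which defines the residuals $e=y-\hat f(z)$. From the training locations and covariates, without the responses, we compute a score $a(s,x,z)$ with $|a|\le M$. The usual choice is $a=x-\hat g(z)$, where $\hat g$ is a regression of $x$ on $z$.

Draw $j$ uniformly from $\{K+1,\dots,2K\}$ and set $h=2^{-j}n^{-1/2}$. The squares of the grid $h\mathbb Z^2$ are called *pixels* and are indexed by their lower left corners. They are much smaller than the typical spacing of the sites.

Let $\mathcal C$ be the set of pixels in $\Omega$ that contain a main site. In each $c\in\mathcal C$, keep one main site $s_c$ at random, with score $a_c$ and residual $e_c$. The test statistic is
$$T=\sum_{c\in\mathcal C}w_ce_c,\qquad w_c=n^{-1/2}\sum_{c'\in\mathcal C}Q_{cc'}a_{c'}.\tag{2}$$
Here $Q$ is a symmetric matrix with absolute row sums at most $M$. Its entries vanish between different blocks, and its entries within a block are determined by the pixels of $\mathcal C$ in that block. The choice $Q=I$ gives the sample covariance. A blockwise inverse of a working covariance gives a generalized least squares statistic.

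### 3.2 Random Shift with Product Correction

Let $V=h\mathbb Z^2\cap[0,1/(2K)]^2$, and draw $\gamma$ uniformly from $V$. We use the shifts $v\in V-\gamma$, all of which satisfy $\Omega+v\subset W_2$. Placing the observed data at a random position among the replicates is the device of Besag and Clifford (1989).

Let $\mathcal R$ be the set of pixels in $W_2$ that contain a reference site. Keep one such site at random in each $p\in\mathcal R$, and let $e'_p$ be its residual. Each pixel in $W_2$ belongs to $\mathcal R$ with probability $q=1-\exp(-nh^2/K)$.

After a shift, only a fraction $q\to0$ of the main pixels find a partner. Rescaling the sum over these pairs could correct its variance, but not its distribution. We therefore apply Horvitz–Thompson weighting to each factor of the characteristic function:
$$\Psi_v(\lambda)=\prod_{c\in\mathcal C:\ c+v\in\mathcal R}\Big\{1+\frac{\exp(i\lambda w_ce'_{c+v})-1}{q}\Big\},\qquad \bar\Psi=\frac1{|V|}\sum_{v\in V-\gamma}\Psi_v.\tag{3}$$
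We invert with a frequency cutoff, as in kernel deconvolution (Stefanski and Carroll, 1990):
$$\hat P(t)=\frac12+\frac1\pi\int_0^\tau\Big(1-\frac\lambda\tau\Big)\operatorname{Im}\{e^{-i\lambda t}\bar\Psi(\lambda)\}\,\frac{d\lambda}\lambda.\tag{4}$$
Let $\zeta$ have density $(1-\cos t)/(\pi t^2)$, whose characteristic function is $(1-|\lambda|)_+$. The $p$-value is $\hat p=\hat P(T+\zeta/\tau)$.

### 3.3 Screening the Covariate

Let $\Pi$ be the operator that replaces a function by its average on each pixel, and let $\Pi_c$ denote the average on pixel $c$. Let $k_\omega(s,s')$ be the result of applying $I-\Pi$ to the Bessel kernel $J_0(\omega|s-s'|)$ in both $s$ and $s'$. Define
$$D_1=\sup_{\omega\ge0}\sum_{c\ne c'}w_cw_{c'}k_\omega(s_c,s_{c'}),\qquad D_2=\sup_{\xi\in\mathbb R^2}\Big|\sum_cw_ce^{i\xi\cdot c}\Big|.$$
The first quantity detects coherent oscillation of the score within pixels. The second detects a dominant trend or wave. We say that the *screen is passed* if
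$$D_1\le1/K\quad\text{and}\quad D_2\le n^{1/4}.\tag{5}$$
The screen does not use the responses. Theorem 2 shows that ordinary short-range covariates pass it with probability tending to one.

> **Algorithm 1** (Random shift test with product correction).
> 1. Split the sites, and compute $\hat f$ and $a$ from the training sample.
> 2. Draw $h$, and compute the statistic $T$ in (2).
> 3. Draw $\gamma$ and $\zeta$, and compute $\hat p$ from (3) and (4).
> 4. Reject if the screen (5) is passed and $\hat p\le\alpha$.

## 4 Theoretical Results

Throughout, $0<\alpha<1$, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The norm $\|\cdot\|_j$ is the $L^j$ norm of a realized field over $s\in W_2$ and the marks.

### 4.1 Uniform Validity under Isotropy

**Assumption 1.** The law of $\epsilon$ is invariant under translations and rotations of $s$, and $\mathbb E\epsilon^4\le M^4$.

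**Assumption 2.** For some $\kappa\in(0,1/4]$, we can write $f(z)-\hat f(z)=r_0+r(z)$, where the constant $r_0$ may depend on the fields and the training sample, so that
$$|r_0|+\|r\|_4=O_p(1),\qquad\|r\|_2=O_p(n^{-1/4-\kappa}),\qquad\sum_cw_cr(z_c)=O_p(n^{-\kappa}).$$

Assumption 1 allows long memory, non-ergodic fields, plane waves with a random direction, and structure on any scale relative to the spacing of the sites.

Assumption 2 holds trivially when $f=\hat f=0$. Its last part is the usual product-of-errors requirement (Chernozhukov et al., 2018; Shah and Peters, 2020). To see this, take $Q=I$ and $a=x-\hat g(z)$, and let $g$ be the regression of $x$ on $z$ over $\Omega$. Given the fields and the training sample, the sum has mean at most $\sqrt n\,\|\hat g-g\|_{L^2(\Omega)}\|r\|_2$ in absolute value, and variance at most $M^2\|r\|_2^2$. The fitted residual field need not be stationary.

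**Theorem 1.** *For every sequence of models (1) with $\beta=0$ that satisfies Assumptions 1 and 2, Algorithm 1 obeys*
$$\alpha-\mathbb P(\text{the screen fails})-o(1)\ \le\ \mathbb P(\text{reject})\ \le\ \alpha+o(1).$$
*In particular, when $f=\hat f=0$,*
$$\limsup_{n\to\infty}\ \sup\ \mathbb P(\text{reject})\le\alpha,$$
*where the supremum is over all covariate fields and all error laws satisfying Assumption 1.*

The statistic $T$ need not be asymptotically normal here, or even tight.

### 4.2 Local Power

Power is evaluated in an increasing-domain model like that of Wi et al.

**Assumption 3.** The fields are $(x_0,z_0)(\sqrt ns,u)$ and $\epsilon_0(\sqrt ns,u')$, where $x_0,z_0,\epsilon_0$ and $f$ do not depend on $n$. Put $g(z)=\mathbb E(x\mid z)$ and $\tilde x=x-g(z)$.

(a) The field $(x_0,z_0)$ is stationary, and its restrictions to sets more than a distance $R$ apart are independent. Both $x_0$ and $f$ are bounded. If $Q\neq I$, then $\tilde x$ at one site also has mean zero given $z$ at any other site.

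(b) The field $\epsilon_0$ has mean zero and satisfies Assumption 1, and its covariance at distance $t$ is $O(1/t)$. For errors $\epsilon_1,\dots,\epsilon_4$ observed at $s_1,\dots,s_4$, with repetitions allowed, $\operatorname{Cov}(\epsilon_1\epsilon_2,\epsilon_3\epsilon_4)\to0$ uniformly as the distance between $\{s_1,s_2\}$ and $\{s_3,s_4\}$ grows.

(c) The score is $a=x-\hat g(z)$. The fits $\hat f,\hat g$ are uniformly bounded and use only the sites outside $W_1$. With moments taken over a new $z$,
$$\mathbb E(\hat g-g)^2(z)+\operatorname{Var}(\hat f-f)(z)=O_p(n^{-1/2-2\kappa}).$$

Part (b) includes Gaussian fields with non-integrable covariance. Let $\Gamma$ and $\Sigma$ be the covariance matrices of $(\tilde x_c)$ and $(\epsilon_c)$ given the sites, and put
$$\mu_n=n^{-1}\operatorname{tr}(Q\Gamma),\qquad\sigma_n^2=n^{-1}\operatorname{tr}(Q\Sigma Q\Gamma).$$

**Theorem 2.** *Suppose that Assumption 3 holds, that $1/\sigma_n=O_p(1)$, and that $\beta=b/\sqrt n$. Then the screen is passed with probability tending to one, and*
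$$\mathbb P(\text{reject})=\mathbb E\,\Phi(b\mu_n/\sigma_n-z_\alpha)+o(1).$$

This is the power of $T$ when its null distribution is known. For $Q=I$, the law of large numbers gives
$$\mu_n\to\operatorname{Var}\tilde x,\qquad\sigma_n^2\to\operatorname{Var}\tilde x\,\operatorname{Var}\epsilon+\int_{\mathbb R^2}C_{\tilde x}C_\epsilon,$$
where $C_{\tilde x}$ and $C_\epsilon$ are the covariance functions of the unscaled fields. The second limit is the variance in Theorem 2 of Wi et al. for sites of unit intensity.

A suitable $Q$ gives full efficiency. Define the *oracle* as the most powerful level-$\alpha$ test of the simple hypothesis $(0,f+\beta g)$ against $(\beta,f)$. It uses all the sites and knows $f$, $g$ and the error law.

**Corollary 1.** *Suppose that Assumption 3 holds, including the last condition in (a), with $\operatorname{Var}\tilde x>0$ and $\beta=b/\sqrt n>0$. Let $\epsilon_0$ be a Gaussian field with compactly supported covariance plus an independent Gaussian nugget of variance $\sigma_0^2>0$. For every $\delta>0$, there are $L$, $M$ and a rule $Q$ for which the limiting power of Algorithm 1 is within $\delta$ of that of the oracle.*

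This rule $Q$ is built from a working covariance, which must be correct for efficiency. Theorem 1 applies whether or not it is correct.

### 4.3 Impossibility under Stationarity Alone

Take $f=0$, and consider the alternative
$$x_i=m(s_i)+\xi_i,\qquad y_i=\beta_nx_i+G(s_i)+Z_i.\tag{6}$$
Here $m$ is any bounded measurable field, and $G$ is a centred stationary Gaussian field of fixed variance, possibly zero. The $\xi_i$ are i.i.d. and centred with $|\xi_i|\le1$, and the $Z_i$ are i.i.d. standard normal. These four components are independent, and $m$ and $G$ may depend on $n$.

Let $\mathbf m=(m(s_i))_i$, and let $\Sigma$ be the covariance matrix of the errors at all the sites. Fix $M^4>\mathbb E(G+Z)^4$. Let $\mathcal H_n$ be the class of models (1) with $\beta=0$ and $f=0$ in which the covariate is bounded, the error is stationary, and $\mathbb E\epsilon^4\le M^4$.

**Theorem 3.** *Let $\varphi_n$ be any tests, possibly randomized, with $\limsup_n\sup_{\mathcal H_n}\mathbb E\varphi_n\le\alpha$. Suppose that $\beta_n\sqrt{\log n}\to0$, and that $\beta_n^2\,\mathbf m^\top\Sigma^{-1}\mathbf m\to d^2$ in probability for some $d\in[0,\infty)$. Then, under (6),*
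$$\limsup_{n\to\infty}\mathbb E\varphi_n\le\Phi(d-z_\alpha).$$

The oracle's power has the same form with the full covariate vector in place of $\mathbf m$. Thus all the information in the nugget $\xi$ is lost.

The contrast is greatest when $m=G=0$, so that the pairs $(x_i,y_i)$ are i.i.d. Against $\beta_n=b/\sqrt n$, Algorithm 1 with $Q=I$ has the optimal limiting power $\Phi(b\sqrt{\operatorname{Var}\xi}-z_\alpha)$. A test valid for all stationary errors has limiting power at most $\alpha$, even against $\beta_n=1/\log n$. This covers shift tests based on kriging or any other interpolation, and it covers tests that screen the covariate first.

## 5 Discussion

On a full grid, stationarity is enough for shift tests. At scattered sites it is not, because the two fields may share a periodicity too fine for the sample to reveal. Isotropy spreads each frequency of the error over a circle, and the Fourier transform of a circle decays. This decay takes the place of a mixing condition. It has no counterpart on the line.

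The results have several limits.

- They are asymptotic. The tuning sequence $K$ grows very slowly, and we make no claim about accuracy at moderate sample sizes.
- The level is averaged over uniformly scattered sites. Wi et al. allow a non-uniform site density and anisotropic mixing errors, so Theorem 1 does not contain their theorem.
- A covariate with a strong trend will fail the screen unless the score $a$ removes the trend.
- Corollary 1 uses a working covariance chosen without the responses. Learning it from the data is left open.
- We do not determine whether the bound in Theorem 3 is attained when $m\ne0$.

---

# Supplementary Material

## A Proofs of the Main Theoretical Results

The letter $C$ denotes constants that do not depend on $n$ or $h$. In Sections A.1–A.4 they do not depend on the fields either. Note that $|w_c|\le M^2/\sqrt n$. The sites $s_c$ are a subset of the Poisson sites, so expected sums of nonnegative functions over them are bounded by the corresponding Poisson integrals.

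A *draw* from a pixel is a uniform point of that pixel with fresh marks. Let $v_0=0$, and let $v_1,v_2,\dots$ be independent and uniform on $V-\gamma$. Let $\epsilon_c^k$ be the error at an independent draw from $c+v_k$, and put
$$X=\sum_cw_c\epsilon_c,\qquad X_k=\sum_cw_c\epsilon_c^k\quad(k\ge0).$$

Let $\mathcal F$ be the $\sigma$-field generated by the fields, the training and main samples, $h$ and $\gamma$. With $\zeta'$ an independent copy of $\zeta$, define
$$P^\circ(t)=\mathbb P(X_1+\zeta'/\tau>t\mid\mathcal F).$$
This function is $C\tau$-Lipschitz. Let $\mathcal A$ be the smaller $\sigma$-field generated by the covariate fields, the training locations and covariates, and $h$. It is independent of $\epsilon$.

### A.1 Consequences of Isotropy

For $j=1,2$, put $B_j(s)=\int_0^1\epsilon(s,u')^j\,du'$. These fields are measurable and stationary with finite second moments, and hence mean-square continuous. Bochner's theorem and isotropy give
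$$\mathbb EB_j(s)B_j(s')=\int_0^\infty J_0(\omega|s-s'|)\,\nu_j(d\omega),$$
where $\nu_j$ has mass at most $M^{2j}$. Define
$$\varrho(h)=\int\min\{(h\omega)^2,(h\omega)^{-1/2}\}\,(\nu_1+\nu_2)(d\omega).$$

**Lemma 1.** *(a) For every pixel $c$, every nonrandom $F$ with $|F|\le1$, and $j=1,2$,*
$$\mathbb E\big[\{\Pi_c(FB_j)-\Pi_cF\,\Pi_cB_j\}^2\bigm| h\big]\le C\varrho(h).$$
*Moreover, $\mathbb E\varrho(h)\le C/K$.*

*(b) Let $s,s'\in\Omega$ and $d=|s-s'|$. Then $|k_\omega(s,s')|\le C(h/d)^{1/3}$. If $d\ge6h$, then also*
$$|k_\omega(s,s')|+|\partial_\omega k_\omega(s,s')|\le C\min\{h\omega,(\omega d)^{-1/2}\}.$$

*Proof.* We use the standard facts $|J_0(t)|+|J_1(t)|\le C\min(1,t^{-1/2})$, $|1-J_0(t)|\le t^2$, $J_0'=-J_1$ and $(tJ_1)'=tJ_0$.

(a) With $F^\sharp=F-\Pi_cF$, the left side equals
$$\int\nu_j(d\omega)\,h^{-4}\int_c\int_cF^\sharp(s)F^\sharp(s')J_0(\omega|s-s'|)\,ds\,ds'.$$
The inner average is at most $C(h\omega)^{-1/2}$. Since $F^\sharp$ has mean zero, we may replace $J_0$ by $J_0-1$, so it is also at most $C(h\omega)^2$. For each $\omega$, the sum of $\min\{(h\omega)^2,(h\omega)^{-1/2}\}$ over the $K$ dyadic values of $h$ is at most an absolute constant. This gives the bound on $\mathbb E\varrho(h)$.

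(b) On $[0,\operatorname{diam}W]$, the functions $t\mapsto J_0(\omega t)$ and $t\mapsto\partial_\omega J_0(\omega t)=-tJ_1(\omega t)$ are $C\omega$-Lipschitz and bounded by $C(\omega t)^{-1/2}$. After centring on pixels, the first property gives the bound $Ch\omega$. The second gives $C(\omega d)^{-1/2}$, because the two pixels are at least $d/2$ apart when $d\ge6h$. The smaller of the two bounds is at most $C(h/d)^{1/3}$. For $d<6h$, use $|k_\omega|\le4$. ∎

Part (a) combines Fourier decay on circles with an average over dyadic scales, an idea from Bourgain (1986). Part (b) shows that, for each fixed $A$,
$$n\iint_{s,s'\in\Omega,\ |s-s'|\le A/\sqrt n}\sup_\omega|k_\omega(s,s')|\,ds\,ds'\le C_A(h\sqrt n)^{1/3}=o(1/K).\tag{7}$$

### A.2 Reconstruction of the Shift Distribution

**Lemma 2.** *Suppose that the residual field is $e=\epsilon+r_0+r$, with $r_0$ constant in space, $\|e\|_4=O_p(1)$ and $\|r\|_2=O_p(n^{-1/4-\kappa})$. Then*
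$$1\{D_2\le n^{1/4}\}\,\sup_t\Big|\hat P\Big(t+r_0\sum_cw_c\Big)-P^\circ(t)\Big|\to0\quad\text{in probability.}$$

*Proof.* Condition on $\mathcal F$. We may assume that $D_2\le n^{1/4}$ and $\|e\|_4\le K$. Let $p$ range over the pixels in $W_2$, and set $w_c=0$ for $c\notin\mathcal C$. By Parseval's identity, any array $(F_p)$ satisfies
$$\sum_{v\in h\mathbb Z^2}\Big|\sum_pw_{p-v}F_p\Big|^2\le D_2^2\sum_p|F_p|^2.\tag{8}$$
Also $\sum_cw_c^2\le D_2^2$ and $|V|\ge(2Kh)^{-2}$.

*Mean.* For $p\notin\mathcal R$, let $e'_p$ be the residual at an unobserved draw from $p$. The variables $e'_p$ and $1\{p\in\mathcal R\}$ are then all independent. Put $Z_p^v=\exp(i\lambda w_{p-v}e'_p)-1$, so that
$$\Psi_v=\prod_p\big(1+1\{p\in\mathcal R\}Z_p^v/q\big),\qquad\mathbb E\Psi_v=\prod_p(1+\mathbb EZ_p^v).$$
Hence $\mathbb E\bar\Psi$ is the characteristic function of $X_1^e$, which is defined like $X_1$ with $e$ in place of $\epsilon$.

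*Variance.* Write $m_j(p)=\mathbb E|e'_p|^j$. We have $h^{-2}\le16^Kn$ and $1/q\le2K16^K$. Since $K=o(\log\log n)$,
$$q^{-2}\sum_pm_j(p)\le q^{-2}h^{-2}K^j\le n(\log n)^{o(1)},\qquad j\le4.\tag{9}$$

Fix $v,v'$ and $0\le\lambda\le\tau$, and put $\theta=\lambda M^2/\sqrt n$. Then $\mathbb E\Psi_v\overline{\Psi_{v'}}=\prod_p(\pi_p+\delta_p)$, where
$$\pi_p=(1+\mathbb EZ_p^v)\overline{(1+\mathbb EZ_p^{v'})},\qquad\delta_p=q^{-1}\mathbb E\big(Z_p^v\overline{Z_p^{v'}}\big)-\mathbb EZ_p^v\,\overline{\mathbb EZ_p^{v'}}.$$
Here $|\pi_p|\le1$ and $|1-\pi_p|\le2\theta m_1(p)$. The quantity $\delta_p$ is the covariance of the two factors at $p$, so $|\delta_p|\le\theta^2m_2(p)/q$. Taylor expansion gives
$$\delta_p=\lambda^2w_{p-v}w_{p-v'}d_p+O\{\theta^3m_3(p)/q\},\qquad d_p=m_2(p)/q-(\mathbb Ee'_p)^2.$$

By (9), $\exp(\sum_p|\delta_p|)\le n^{o(1)}$. Both $\pi_p+\delta_p$ and $\pi_pe^{\delta_p}$ have modulus at most $e^{|\delta_p|}$, and they differ by at most $|\delta_p||1-\pi_p|+|\delta_p|^2e^{|\delta_p|}$. Replacing one factor at a time gives
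$$
\begin{aligned}
|\operatorname{Cov}(\Psi_v,\Psi_{v'})|&\le n^{o(1)}\Big\{\Big|\sum_p\delta_p\Big|+\sum_p|\delta_p||1-\pi_p|+\sum_p|\delta_p|^2\Big\}\\
&\le\lambda^2n^{o(1)}\Big\{\Big|\sum_pw_{p-v}w_{p-v'}d_p\Big|+n^{-1/2}\Big\}.
\end{aligned}
$$
By (9), $\sum_p(w_{p-v'}d_p)^2\le n^{o(1)}$. By (8), the mean square over $v\in V-\gamma$ of the last sum is therefore at most $n^{o(1)}D_2^2/|V|\le n^{-1/2+o(1)}$. Consequently
$$\operatorname{Var}\bar\Psi(\lambda)\le\lambda^2n^{-1/4+o(1)}.$$

By the Gil-Pelaez inversion formula, (4) with $\mathbb E\bar\Psi$ in place of $\bar\Psi$ equals $\mathbb P(X_1^e+\zeta'/\tau>t)$. Its uniform distance from $\hat P$ thus has expectation at most $n^{-1/8+o(1)}$.

*Nuisance error.* Using the same draws, $X_1^e=X_1+r_0\sum_cw_c+X_1^r$. Given $v_1$, split the second moment of $X_1^r$ into its squared mean and its variance. Averaging over $v_1$ and using (8) gives
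$$\mathbb E(X_1^r)^2\le2D_2^2h^{-2}\|r\|_2^2/|V|=O_p(K^2n^{-2\kappa}).$$
The distribution function of $\zeta'/\tau$ is $C\tau$-Lipschitz, so dropping $X_1^r$ changes the tail probability by $O_p(\tau Kn^{-\kappa})$, uniformly in $t$. ∎

### A.3 Control of the Bias within Pixels

The observed sum $X$ uses the error at the very points where the covariates were measured, whereas $X_0$ uses fresh points of the same pixels. Put $B^\sharp=B_1-\Pi B_1$. The difference in conditional means is
$$\Delta=\mathbb E(X-X_0\mid\mathcal A,\epsilon)=\mathbb E\Big\{\sum_cw_cB^\sharp(s_c)\Bigm|\mathcal A,\epsilon\Big\}.$$
Let $\eta^2=\mathbb E(\Delta^2\mid\mathcal A)$ and $\mathcal E=\{\eta^2\le4M^2/K\}$.

**Lemma 3.** *Under Assumption 1, $\mathbb P(D_1\le1/K,\ \mathcal E^c)\to0$.*

*Proof.* Condition on $\mathcal A$. Regard $B^\sharp(s)$ as an element of the Hilbert space of square-integrable functions of $\epsilon$. Then
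$$k(s,s'):=\langle B^\sharp(s),B^\sharp(s')\rangle=\int k_\omega(s,s')\,\nu_1(d\omega).$$
By Lemma 1(b), $\|k\|_{L^2(\Omega^2)}\le Ch^{1/3}$.

For each block $b$, let $Y_b=\sum_{c\subset b}w_cB^\sharp(s_c)$. As functions of the main sample, these are independent random elements of the Hilbert space, and $\sum_b\mathbb EY_b=\Delta$. Put $U=\sum_{b\ne b'}\langle Y_b,Y_{b'}\rangle$. Let $U_0$ be the sum of $w_cw_{c'}k(s_c,s_{c'})$ over pairs $c\ne c'$ in a common block. Since $D_1\ge0$ and $\nu_1$ has mass at most $M^2$,
$$U+U_0\le M^2D_1.$$

By (7), both $\mathbb E|U_0|$ and $\sum_b\|\mathbb EY_b\|^2$ are $o(1/K)$. For the second, write $\|\mathbb EY_b\|^2$ as the expected inner product of two independent copies of $Y_b$. It follows that $\mathbb EU=\eta^2-o(1/K)$.

The Hoeffding decomposition gives
$$\operatorname{Var}U\le4\sum_b\mathbb E\langle Y_b,\Delta-\mathbb EY_b\rangle^2+2\sum_{b\ne b'}\mathbb E\langle Y_b,Y_{b'}\rangle^2.$$
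A block contains at most $L^2$ sites on average, so $\mathbb E\{\sum_{c\subset b}w_cF(s_c)\}^2\le C\int_{b\cap\Omega}F^2$ for any function $F$. Applying this once to the first sum and twice to the second yields
$$\operatorname{Var}U\le C\int_\Omega\langle B^\sharp(s),\Delta\rangle^2ds+C/n+C\|k\|^2_{L^2(\Omega^2)}.$$
The integral is at most $\eta^2$ times the norm of the integral operator with kernel $k$, and that norm is at most $\|k\|_{L^2(\Omega^2)}$. Hence $\operatorname{Var}U\le Ch^{1/3}(1+\eta^2)$.

Suppose that $\mathcal E^c$ holds, $D_1\le1/K$ and $|U_0|\le M^2/K$. Then $U\le2M^2/K$, so $\mathbb EU-U\ge\eta^2/4$ for large $n$. By Chebyshev's inequality, this has probability at most $CK^2h^{1/3}\to0$. Finally, $\mathbb P(|U_0|>M^2/K)\to0$ by Markov's inequality. ∎

### A.4 Proof of Theorem 1

*Step 1: an exactly uniform $p$-value.* Put $\epsilon^*(s,u')=\epsilon(s-\gamma,u')$. Condition on $\mathcal A$ and on the locations and covariates of the main sample. By stationarity, $\epsilon^*$ is independent of $\gamma$.

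The sum $X_0$ evaluates $\epsilon^*$ at draws from the pixels $c+\gamma$. The sum $X_1$ does the same with $\gamma$ replaced by an independent uniform element of $V$. Thus $P^\circ$ depends on $(\epsilon,\gamma)$ only through $\epsilon^*$. Given $\epsilon^*$, it is the continuous survival function of $X_0+\zeta/\tau$. Therefore
$$p_0:=P^\circ(X_0+\zeta/\tau)\ \text{ is uniform on }[0,1]\text{ given }\mathcal A.$$

*Step 2: replacing $X_0$ by $X$.* Put $p^\circ=P^\circ(X+\zeta/\tau)$, and fix an integer $l\ge1$. Let $F_\zeta$ be the distribution function of $\zeta$. Its derivatives of every order are bounded. Since $X_1,X_2,\dots$ are i.i.d. given $\mathcal F$,
$$\mathbb E\{(p^\circ)^l1_{\mathcal E}\}=\mathbb E\{H(X,X_1,\dots,X_l)1_{\mathcal E}\},\qquad H(t_0,\dots,t_l)=\prod_{k=1}^lF_\zeta\{\tau(t_k-t_0)-\zeta\}.$$
The same identity holds for $p_0$, with $X_0$ in place of $X$.

Let $\mathbb E_*$ denote expectation given $\mathcal A$, $\epsilon$, $\zeta$ and the shifts. Under $\mathbb E_*$, the vectors $S=(X,X_1,\dots,X_l)$ and $S'=(X_0,X_1,\dots,X_l)$ are sums of independent block contributions $S_b$ and $S'_b$. The derivatives of $H$ of order $j\le3$ are bounded by $C_l\tau^j$.

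Apply Lindeberg's replacement argument to each centred sum, and then interpolate between the two resulting Gaussian laws. This gives
$$
\begin{aligned}
|\mathbb E_*H(S)-\mathbb E_*H(S')|\le C_l\Big\{&\tau|\Delta|+\tau^2\|\operatorname{Cov}_*S-\operatorname{Cov}_*S'\|\\
&+\tau^3\sum_b\mathbb E_*(|S_b|^3+|S_b'|^3)\Big\}.
\end{aligned}\tag{10}
$$
We have $\mathbb E(|\Delta|1_{\mathcal E})\le CK^{-1/2}$. There are $O(n)$ blocks, and the number of sites in a block has bounded moments, so the last sum has expectation $O(n^{-1/2})$.

It remains to compare the covariances. Each entry of $S_bS_b^\top-S_b'S_b'^\top$ is a sum, over pairs of pixels $c,c'$ in $b$, of terms of the forms
$$w_c^2\{\epsilon_c^2-(\epsilon_c^0)^2\}\qquad\text{and}\qquad w_cw_{c'}(\epsilon_c-\epsilon_c^0)Y,$$
where $Y$ is the error at some other site or draw.

In such a term, integrate first over the position and marks of the site in $c$ and over the draw defining $\epsilon_c^0$. Hold $\mathcal C$ and everything else fixed. The result is
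$$n^{-1}\{\Pi_c(FB_2)-\Pi_cF\,\Pi_cB_2\}\qquad\text{or}\qquad n^{-1}Y\{\Pi_c(FB_1)-\Pi_cF\,\Pi_cB_1\}.$$
Here $F$ is $nw_cw_{c'}$, averaged over the covariate mark and viewed as a function of $s_c$. It is bounded and does not depend on $\epsilon$. By Lemma 1(a) and the Cauchy–Schwarz inequality, each expression has $L^1$ norm at most $Cn^{-1}\varrho(h)^{1/2}$ given $h$. The expected number of pairs in a block is bounded.

The same argument, applied to $w_c(\epsilon_c-\epsilon_c^0)$, bounds the $L^2$ norm of $\mathbb E_*(S_b-S_b')$ by $Cn^{-1/2}\varrho(h)^{1/2}$. The $L^2$ norms of $\mathbb E_*S_b$ and $\mathbb E_*S_b'$ are $O(n^{-1/2})$. So the products of means also differ by at most $C_ln^{-1}\varrho(h)^{1/2}$ in $L^1$. Summing over the blocks and averaging over $h$, we obtain
$$\mathbb E\|\operatorname{Cov}_*S-\operatorname{Cov}_*S'\|\le C_lK^{-1/2}.$$

Since $\tau^2K^{-1/2}\to0$, (10) and Step 1 give
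$$\mathbb E\{(p^\circ)^l1_{\mathcal E}\}-\mathbb P(\mathcal E)/(l+1)\to0\qquad\text{for every }l.$$
Approximating indicator functions from above and below by polynomials, we conclude that
$$\mathbb P(p^\circ\le t,\ \mathcal E)-t\,\mathbb P(\mathcal E)\to0,\qquad0<t<1.\tag{11}$$

*Step 3: conclusion.* We have $T=X+r_0\sum_cw_c+O_p(n^{-\kappa})$. Lemma 2 and the Lipschitz bound on $P^\circ$ give $\hat p=p^\circ+o_p(1)$ when the screen is passed. By Lemma 3, passing the screen implies $\mathcal E$, outside an event of probability $o(1)$.

For every small $\delta>0$, (11) now gives $\mathbb P(\text{reject})\le\alpha+\delta+o(1)$ and
$$\mathbb P(\text{the screen is passed},\ \hat p>\alpha)\le1-\alpha+\delta+o(1).$$
These imply the two bounds. The uniform statement follows by applying the upper bound to a sequence of models that nearly attain the suprema. ∎

### A.5 Proof of Theorem 2

For large $n$, the covariate fields on $W_2$ are independent of the fits and of $\epsilon$. Given the fits, the score is therefore stationary there, with range $R/\sqrt n$ and mean $\bar a=O_p(n^{-1/4-\kappa})$.

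Put $\ell=(R+4L)/\sqrt n$, and call two pixels *near* if $|c-c'|\le\ell$. Given the fits, $h$ and $\mathcal C$, two families of pairs $(s_c,w_c)$ are independent whenever no pixel of one is near a pixel of the other. There are $O_p(n)$ near pairs. With probability tending to one, $|\mathcal C|\le2n$ and each pixel is near at most $\log n$ members of $\mathcal C$. We work on this event.

*Step 1: the screen.* Condition on the fits, $h$ and $\mathcal C$.

The means of the $w_c$ contribute $O_p(n^{1/4-\kappa})$ to $D_2$. For the centred part, divide $\mathcal C$ into $O(\log n)$ classes that contain no near pairs. Hoeffding's inequality in each class, with a union bound over a polynomially fine grid of frequencies, bounds this part by $O_p(\log^2n)$. Hence $D_2=o_p(n^{1/4})$.

By (7), near pairs contribute $o_p(1/K)$ to $D_1$. Let $A(\omega)$ be the sum of $w_cw_{c'}k_\omega(s_c,s_{c'})$ over the remaining pairs, and expand $\mathbb EA(\omega)^4$ as a sum over eight pixel indices. The mean of $w_c$ given the positions does not depend on those positions, and $k_\omega(\cdot,s')$ has mean zero on each pixel. So a term vanishes unless each of its eight indices is near another one.

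Fix one of the four pairs in a nonvanishing term, and consider the nearness graph on the eight indices. The two indices of the fixed pair are not near each other, so their components contain at least three vertices in total. At most two further components can exist. The other six indices can therefore be chosen in at most $Cn^2\log^6n$ ways.

The same argument applies to the derivative $A'(\omega)$. Use Lemma 1(b), and bound a product of four nonnegative numbers by the sum of their fourth powers. This gives
$$\mathbb E\{A(\omega)^4+A'(\omega)^4\}\le\frac{C\log^6n}{n^2}\sum_{|c-c'|>\ell}\min\{(h\omega)^4,(\omega|c-c'|)^{-2}\}.$$
The integral of each minimum over $\omega\ge0$ is $Ch^{2/3}|c-c'|^{-5/3}$, and $\sum_{|c-c'|>\ell}|c-c'|^{-5/3}=O_p(n^2)$. Since $A(0)=0$,
$$\sup_\omega A(\omega)^4\le\int_0^\infty(3A^4+A'^4)\,d\omega=O_p(h^{2/3}\log^6n).$$
Thus $D_1=o_p(1/K)$, and the screen is passed with probability tending to one.

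*Step 2: nuisance error and drift.* Let $r_0$ be the mean of $(f-\hat f)(z)$ over a new $z$, and let $r=f-\hat f-r_0$. Then $\|r\|_2=O_p(n^{-1/4-\kappa})$.

Condition on the fits and the sites. When $Q_{cc'}\ne0$, Assumption 3(a) gives
$$\mathbb E\{a_{c'}r(z_c)\}=\mathbb E\{(g-\hat g)(z_{c'})r(z_c)\}=O_p(n^{-1/2-2\kappa}),\qquad\mathbb E(a_{c'}x_c)=\Gamma_{cc'}+o_p(1),$$
uniformly in $c,c'$. Only near pairs contribute to variances. Hence $\sum_cw_cr(z_c)=O_p(n^{-\kappa})$ and $\beta\sum_cw_cx_c=b\mu_n+o_p(1)$. Lemma 2, applied with $r+\beta x$ in place of $r$, yields
$$\hat p=P^\circ\{X+b\mu_n+o_p(1)\}+o_p(1).\tag{12}$$

*Step 3: the reference distribution.* In vector notation, $X_k=n^{-1/2}(Q\epsilon^k)^\top a$. The covariance bound in Assumption 3(b) gives $n^{-1/2}\mathbf 1^\top Q\epsilon^k=O_p(n^{1/4})$. Replacing $a$ by $a-\bar a\mathbf 1$ therefore changes $X_k$ by $o_p(1)$.

Condition on $\hat g$, the sites, the shifts, the draws and all error values. The conditional covariance of $X_k$ and $X_l$ is
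$$S_{kl}=n^{-1}(\epsilon^k)^\top Q\Gamma Q\,\epsilon^l+o_p(1),\qquad k,l\in\{1,2\}.$$
The matrix $Q\Gamma Q$ has bounded entries, which vanish except at near pairs.

Now average the leading term over the errors. For $k=l$ we obtain $\sigma_n^2+o_p(1)$, by stationarity, by continuity of the covariance of the non-nugget part of $\epsilon_0$, and because $h\sqrt n\to0$. For $k\ne l$ we obtain $o_p(1)$, because $\sqrt n|v_1-v_2|\to\infty$ in probability.

The variance over the errors is $n^{-2}$ times a sum of $O_p(n^2)$ bounded terms, each a multiple of a covariance $\operatorname{Cov}(\epsilon_1\epsilon_2,\epsilon_3\epsilon_4)$. For fixed $t$, only $O_p(n)$ terms have their two pairs of locations within distance $t/\sqrt n$. The other terms are uniformly small when $t$ is large. Therefore
$$S_{kl}=\sigma_n^21\{k=l\}+o_p(1).$$

We use the central limit theorem for dependency graphs (Ross, 2011, Section 3). It states that a sum of centred variables $Y_c$, with total variance one and dependency neighbourhoods of size at most $D$, is within Wasserstein distance
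$$C\Big\{D^2\sum_c\mathbb E|Y_c|^3+\Big(D^3\sum_c\mathbb EY_c^4\Big)^{1/2}\Big\}$$
of $N(0,1)$. For any fixed nonzero linear combination of $X_1$ and $X_2$, we have $D\le\log n$, and the two sums are $O_p(n^{-1/2})$ and $O_p(n^{-1})$. Hence $(X_1,X_2)/\sigma_n$ converges in law to a pair of independent standard normals.

The variables $X_1$ and $X_2$ are i.i.d. given $\mathcal F$. So $\mathbb P(X_1/\sigma_n\le t\mid\mathcal F)$ has mean tending to $\Phi(t)$ and second moment tending to $\Phi(t)^2$. Since $\zeta'/\tau\to0$, it follows that
$$\sup_t|P^\circ(t)-\Phi(-t/\sigma_n)|\to0\quad\text{in probability.}$$
The same calculation at the observed sites shows that $X/\sigma_n$ is asymptotically standard normal given the sites. Substituting in (12) completes the proof. ∎

### A.6 Proof of Corollary 1

Enlarge $R$ so that it exceeds the range of the error covariance, and take $L>4R$. Discard the pixels within $R/\sqrt n$ of a block boundary, and those in blocks with more than $2L^2$ members of $\mathcal C$. Errors at the remaining sites are uncorrelated across blocks.

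Let $Q^*$ be the inverse of the error covariance matrix at the remaining sites, padded with zeros. Let $Q$ be the same matrix computed at the pixel corners. Its absolute row sums are at most $2L/\sigma_0^2$, so it is an admissible rule for large $M$. Also $Q-Q^*\to0$ entrywise, uniformly, and $Q^*\Sigma Q^*=Q^*$.

The rescaled main sites in a block converge in law to a unit Poisson process. By the law of large numbers over blocks, $\mu_n$, $\sigma_n^2$ and $n^{-1}\tilde x^\top Q^*\tilde x$ therefore converge in probability to the same constant $I_L>0$. By Theorem 2, the limiting power is $\Phi(b\sqrt{I_L}-z_\alpha)$.

Now let $\Sigma$, $\Gamma$ and $\tilde x$ refer to all the sites, and put $I_n=n^{-1}\tilde x^\top\Sigma^{-1}\tilde x$. Let $N'$ be the number of sites not used by $Q^*$. Then $\mathbb EN'/n\le C/L+o(1)$, with $C$ independent of $L$.

By the block inversion formula, $\Sigma^{-1}-Q^*$ is positive semidefinite, with rank at most $N'$ and norm at most $\sigma_0^{-2}$. Since $\mathbb E\|\Gamma\|_F^2\le Cn$,
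$$\mathbb E|I_n-n^{-1}\tilde x^\top Q^*\tilde x|\le\frac{\mathbb E\big(\sqrt{N'}\,\|\Gamma\|_F\big)}{n\sigma_0^2}\le CL^{-1/2}+o(1).$$
Thus $I_L$ converges to some $I>0$ as $L\to\infty$, and $I_n\to I$ in probability.

Given the sites and covariates, the oracle's log-likelihood ratio is $N(-b^2I_n/2,\,b^2I_n)$ under its null and $N(b^2I_n/2,\,b^2I_n)$ under its alternative. Its power therefore tends to $\Phi(b\sqrt I-z_\alpha)$. Taking $L$ large proves the corollary. ∎

### A.7 Proof of Theorem 3

Write $\beta=\beta_n$. Let $\mathbb P'$ be the law obtained from (6) by changing the response to $y_i=\beta\xi_i+G(s_i)+Z_i$. We prove that
$$\mathbb E'\varphi_n\le\sup_{\mathcal H_n}\mathbb E\varphi_n+o(1).\tag{13}$$
Under $\mathbb P'$, the log-likelihood ratio of (6) to $\mathbb P'$ converges in law to $N(-d^2/2,d^2)$. The theorem then follows from (13) and the Neyman–Pearson lemma. Since (13) is trivial for $\beta=0$, assume that $\beta\ne0$.

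*Step 1: expanding the dependence.* Let $F$ be the law of $\xi$. Let $H$ be the law of $\beta\xi+Z$, with density $H'$. By the generating function of the Hermite polynomials $\mathrm{He}_j$, the pair $(\xi,\beta\xi+Z)$ has density $1+\sum_{j\ge1}A_j(\xi)\psi_j(t)$ with respect to $F\otimes H$, where
$$A_j(\xi)=\xi^j-\mathbb E\xi^j,\qquad\psi_j(t)=\frac{\beta^j\,\mathrm{He}_j(t)\,\Phi'(t)}{j!\,H'(t)}.$$
Here $|A_j|\le2$, $\int\psi_j\,dH=0$ and $\int|\psi_j|\,dH\le|\beta|^j$.

Put $t_n=3\sqrt{\log n}$ and $\vartheta=|\beta|t_n\to0$. Let $|t|\le t_n$ and let $n$ be large. Then $H'(t)\ge\Phi'(t)/2$. Cauchy's estimate for the generating function, on the circle of radius $1/t_n$, gives $|\mathrm{He}_j(t)|/j!\le e^{3/2}t_n^j$. Thus $|\psi_j(t)|\le9\vartheta^j$.

On $[-t_n,t_n]$, let $\tilde\psi_j$ equal $\psi_j$ minus its $H$-average over that interval. Set $\tilde\psi_j=0$ elsewhere. Then $\int\tilde\psi_j\,dH=0$ and $|\tilde\psi_j|\le18\vartheta^j$. By the Cauchy–Schwarz inequality,
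$$\int|\tilde\psi_j-\psi_j|\,dH\le2|\beta|^j\,\mathbb P(|Z|>t_n)^{1/2}\le2|\beta|^jn^{-9/4}.$$
The probability density
$$1+\sum_{j\le n}A_j(\xi)\tilde\psi_j(t)\tag{14}$$
is therefore within $O(n^{-2})$ of the true one in $L^1$. Let $\mathbb P''$ be the law of the data when the pairs $(\xi_i,\beta\xi_i+Z_i)$ in $\mathbb P'$ are replaced by independent draws from (14). The total variation distance between $\mathbb P''$ and $\mathbb P'$ is $O(1/n)$.

*Step 2: two independent striped fields.* Put $\eta_j=\vartheta^{j/4}$, and define the periodic functions
$$\chi_j(\theta)=\eta_j^{-1}1\{\theta\bmod1<\eta_j\}-1.$$
Each has mean zero over a period and is bounded by $1/\eta_j$.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Let $\mathcal G$ be the event that $\eta_j\le U_j\le1-\eta_j$ for all $j$. Then $\mathbb P(\mathcal G)\ge1-2\sum_j\eta_j\to1$. On $\mathcal G$, the stripes of $\chi_j$ and of $\chi_j(\cdot+U_j)$ are disjoint, so
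$$\int_0^1\chi_j(\theta)\chi_j(\theta+U_j)\,d\theta=-1.\tag{15}$$

For an integer $N$, let $\theta_j(s)=N^js^{(1)}$, where $s^{(1)}$ is the first coordinate of $s$. By quantile transforms of the marks, define $\xi(s,u)$ and $t(s,u')$ with respective laws
$$\Big\{1+\sum_{j\le n}\vartheta^{j/2}\chi_j(\theta_j(s))A_j\Big\}\,dF\qquad\text{and}\qquad\Big\{1-\sum_{j\le n}\vartheta^{-j/2}\chi_j(\theta_j(s)+U_j)\tilde\psi_j\Big\}\,dH.\tag{16}$$
Both sums are bounded by $18\sum_j\vartheta^{j/4}=o(1)$ and integrate to zero, so these are probability laws.

Set $x=m(s)+\xi(s,u)$ and $y=\epsilon=G(s)+t(s,u')$. The covariate field does not involve $U$, so it is independent of $\epsilon$. Translating $s$ adds a constant to $U$ modulo one, so $\epsilon$ is stationary. Its marginal law is that of $G+\beta\xi+Z$. For large $n$, this model therefore belongs to $\mathcal H_n$, for every $N$.

*Step 3: making the stripes fine.* Fix $n$, and condition on $U$, $m$, $G$ and the number of sites. By (16), the rejection probability is a finite sum of integrals over the site coordinates $\mathbf s$, each of the form
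$$\int\Lambda(\mathbf s)\,\Xi\big((\theta_j(s_i))_{i,j}\big)\,d\mathbf s.$$
Here $\Lambda$ is bounded and measurable, and $\Xi$ is a step function on a torus. Neither depends on $N$.

As $N\to\infty$, each such integral tends to $\int\Lambda\int\Xi$. For a nonconstant character $\Xi$, this is the Riemann–Lebesgue lemma, because $|\sum_jk_jN^j|\to\infty$ for every nonzero integer vector $(k_j)$. For step functions and $\Lambda\ge0$, it follows by approximating $\Xi$ from above and below by trigonometric polynomials. General $\Lambda$ follows by linearity.

In the limit, the phases $\theta_j(s_i)$ thus act as independent uniform variables, independent of the sites. Average the product of the two densities in (16) over these phases. The linear terms and the cross terms with $j\ne j'$ vanish. On $\mathcal G$, identity (15) shows that what remains is exactly (14).

Dominated convergence now gives
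$$\sup_{\mathcal H_n}\mathbb E\varphi_n\ge\mathbb P(\mathcal G)\,\mathbb E''\varphi_n=\mathbb E'\varphi_n-o(1),$$
which is (13). ∎

## References

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76, 633–642.

Bourgain, J. (1986). A Szemerédi type theorem for sets of positive density in $\mathbb R^k$. *Israel Journal of Mathematics* 54, 307–316.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Clifford, P., Richardson, S. and Hémon, D. (1989). Assessing the significance of the correlation between two spatial processes. *Biometrics* 45, 123–134.

Conley, T. G. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics* 92, 1–45.

Dutilleul, P. (1993). Modifying the $t$ test for assessing the correlation between two spatial processes. *Biometrics* 49, 305–314.

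Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Lahiri, S. N. (2003). Central limit theorems for weighted sums of a spatial process under a class of stochastic and fixed designs. *Sankhyā* 65, 356–388.

Liang, R., Dyson, S., Barber, R. F. and Holz, D. E. (2025). False positive control in time series coincidence detection. arXiv:2512.17372.

Lotwick, H. W. and Silverman, B. W. (1982). Methods for analysing spatial processes of several types of points. *Journal of the Royal Statistical Society B* 44, 406–413.

Mrkvička, T., Dvořák, J., González, J. A. and Mateu, J. (2021). Revisiting the random shift approach for testing in spatial statistics. *Spatial Statistics* 42, 100430.

Müller, U. K. and Watson, M. W. (2022). Spatial correlation robust inference. *Econometrica* 90, 2901–2935.

Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358.

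Ross, N. (2011). Fundamentals of Stein's method. *Probability Surveys* 8, 210–293.

Ryabko, D. (2017). Independence clustering (without a matrix). arXiv:1703.06700.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48, 1514–1538.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.

Wi, K., Kim, H., Mrkvička, T., Mateu, J. and Park, J. (2026). Robust nonparametric testing approaches for spatial regression. arXiv:2604.27569.

Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.

Yuan, A. E. and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. *PLOS Biology* 22, e3002758.
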